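# Sharp Domain-Dependent Rates for Pure ε-Differentially Private Convex Optimization with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Lowy (2026) showed that, under a $k$-th moment bound on the gradients, pure $\varepsilon$-differential privacy (DP) adds at most order $D(d/n\varepsilon)^{1-1/k}$ to the excess risk of stochastic convex optimization, and that this is optimal on a Euclidean ball. We ask how far the bound can be improved on other domains. We prove a lower bound for every convex domain that adds up the obstructions at all scales of an inscribed box. For $2<k<\infty$ and $\varepsilon\le1$, this bound and a packing bound give the minimax risk **up to a constant depending only on $k$** on every unconditional convex body, for all dimensions and sample sizes. This class includes ellipsoids, boxes and weighted $\ell_r$ balls. When $n\varepsilon\ge d$, the box bound is also tight on every symmetric body up to its $K$-convexity constant. Two examples delimit the result. Domains with equivalent entropy numbers can have different rates, and the formula is false for uniformly Lipschitz losses. Our matching upper bounds are information-theoretic.

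## 1 Introduction

In *stochastic convex optimization* (SCO), we receive i.i.d. records $Z=(z_1,\dots,z_n)$ from a distribution $P$. We want to minimize
$$F(w)=\mathbb E_{z\sim P}f(w,z)$$
over a compact convex set $\mathcal W\subset\mathbb R^d$ of Euclidean diameter $D>0$. Each $f(\cdot,z)$ is convex, and $A(z)$ denotes its Lipschitz constant on $\mathcal W$. The *excess risk* of $w$ is $F(w)-F^*$, where $F^*=\min_{\mathcal W}F$. The heavy-tailed model replaces a uniform bound on $A$ by
$$\mathbb E\,A(z)^k\le G_k^k. \tag{1}$$

Lowy [Low26] gave an efficient $\varepsilon$-DP algorithm whose excess risk, at constant confidence, is
$$O\Big(G_kD\Big(\frac d{n\varepsilon}\Big)^{1-1/k}+\frac{G_2D}{\sqrt n}\Big). \tag{2}$$

**The domain gap.** The lower bound in [Low26] uses linear losses on a ball. The algorithm covers general domains, with special guarantees for ellipsoids and polytopes, yet (2) sees only their dimension and diameter. It is vacuous when $d\ge n\varepsilon$, however thin the domain is.

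Normalize $G_k=1$, and let $R(\mathcal W)$ be the minimax expected excess risk of $\varepsilon$-DP algorithms on the fixed domain $\mathcal W$. Write
$$N=n\varepsilon,\qquad s=1-1/k,\qquad p=1/s.$$

> **Question 1.** On a given domain, how far can (2) be improved?

**Contribution 1: A multiscale lower bound.** The *entropy number* $e_m(\mathcal W)$ is the least radius at which $2^{m-1}$ balls cover $\mathcal W$. A box with half-sides $x_1\ge\dots\ge x_d\ge0$ *fits in* $\mathcal W$ if, for some center $w_0$ and orthonormal basis $(v_m)$, the vertex $w_0+\sum_m\sigma_mx_mv_m$ lies in $\mathcal W$ for more than half of the sign vectors $\sigma$. Set $x_m=0$ for $m>d$, and define
$$|x|_N=\Big(\frac1N\sum_{m\le N}(\sqrt m\,x_m)^p\Big)^{1/p},$$
$$\mathrm{Box}(\mathcal W)=\sup_{x\text{ fits in }\mathcal W}|x|_N,\qquad \mathrm{Ent}(\mathcal W)=\max_{1\le m\le N}\Big(\frac mN\Big)^se_m(\mathcal W).$$
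We prove that every domain satisfies
$$R(\mathcal W)\gtrsim \frac D{\sqrt n}+\mathrm{Ent}(\mathcal W)+\mathrm{Box}(\mathcal W). \tag{3}$$
The entropy term comes from a packing at one scale. The box term accumulates error over all scales.

> **Question 2.** Is there any obstruction beyond those in (3)?

**Contribution 2: Sharp rates, with no logarithmic gap.** A domain is *unconditional* if it is invariant under sign changes of the coordinates. Let $w^\downarrow$ list the values $|w_m|$ in nonincreasing order. For $2<k<\infty$ and every unconditional domain, we show that
$$R(\mathcal W)\asymp\frac D{\sqrt n}+\mathrm{Ent}(\mathcal W)+\max_{w\in\mathcal W}|w^\downarrow|_N. \tag{4}$$
For $N\ge d$, we also show that (3) is tight on every symmetric body up to its $K$-convexity constant. This gives constant-factor rates for all linear images and sections of $\ell_r$ and Schatten-$r$ balls, for each fixed $1<r<\infty$.

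**Contribution 3: Two limits on any such characterization.** First, entropy numbers do not determine the rate. An ellipsoid and a box with equivalent entropy numbers can have risks that differ by a factor $\sqrt{\log N}$. Second, heavy tails are essential: (4) fails by an unbounded factor at $k=\infty$, already on ellipsoids.

**Table 1.** Sharp rates for $2<k<\infty$. In each row, $R(\mathcal W)\asymp D/\sqrt n$ plus the entry.

| Domain | Private term |
|---|---|
| Unit Euclidean ball [Low26] | $\min\{1,d/N\}^{s}$ |
| Ellipsoid with semi-axes $a_1\ge a_2\ge\cdots$ | $N^{-s}\big(\sum_{m\le N}(\sqrt m\,a_m)^q\big)^{1/q}$, where $q=\frac{2k}{k-2}$ |
| Unit $\ell_1$ ball, $N\le d$ | $\min\{1,\sqrt{\log(2d/N)/N}\}$ |
| Unit $\ell_1$ ball, $N\ge d$ | $d^{1/2-1/k}N^{-s}$ |

### 1.1 Challenges and Techniques

**Challenge 1: Working at many scales usually splits the privacy budget.** We descend a tree of partitions of $\mathcal W$ with about $\log N$ levels. Dividing $\varepsilon$ among the levels would lose logarithms. We instead remove a record from play once its Lipschitz constant exceeds the current level's threshold. The thresholds decrease geometrically, so each record's privacy losses form a geometric series, and every level can use a constant fraction of $\varepsilon$. A finite moment order makes such thresholds affordable.

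**Challenge 2: The tail is unknown.** The best tree depends on how $P$ distributes its $k$-th moment across magnitudes. One noisy histogram identifies this well enough.

**Challenge 3: Generalization must not lose logarithms either.** We chain cellwise infima of the Bregman divergence. The increments are nonnegative, so they have multiplicative lower tails.

**Challenge 4: Relating trees to boxes.** Averaging $t$ disjoint copies of a box multiplies its value in (3) by $t^{s-1/2}$. For $k>2$, convexity therefore prevents a domain from hiding many unrelated hard directions. A minimax argument turns this into one ordering of the directions that works for the whole domain.

**Lower bound techniques.** We assign the $j$-th dyadic block of sides to about $2^j/\varepsilon$ records. Privacy forces an error in every block, the errors add, and the blocks share the moment budget (1). The counterexample at $k=\infty$ uses Gaussian integration by parts.

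### 1.2 Preliminaries

An algorithm is *$\varepsilon$-DP* if replacing one record changes the probability of any output event by a factor of at most $e^\varepsilon$ [DMNS06]. We write $\|\cdot\|$ for the Euclidean norm and $\hat F$ for the empirical loss. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $k$.

**Assumption 1.1.** Unless stated otherwise, $2<k<\infty$, $G_k=1$, $\varepsilon\le1$ and $N\ge1$. Losses are measurable in $z$ and integrable.

Formally,
$$R(\mathcal W)=\sup_f\ \inf_{\mathcal A}\ \sup_P\ \mathbb E\big[F(\mathcal A(Z))-F^*\big],$$
where $\mathcal A$ is $\varepsilon$-DP with values in $\mathcal W$ and $P$ satisfies (1). Computation is unrestricted. The moment assumption of [Low26] implies (1), and all our hard instances satisfy it. For unconditional $\mathcal W$, put
$$\mathrm{Box}_0(\mathcal W)=\max_{w\in\mathcal W}|w^\downarrow|_N\le\mathrm{Box}(\mathcal W).$$

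Suppose $\mathcal W$ is the unit ball of a norm $\|\cdot\|_{\mathcal W}$. Its *$K$-convexity constant* $K(\mathcal W)$ is the least $K$ such that
$$\mathbb E\|B\xi\|_{\mathcal W}^2\le K^2\,\mathbb E\|h(\xi)\|_{\mathcal W}^2,\qquad B=\mathbb E[h(\xi)\xi^\top],$$
for every standard Gaussian vector $\xi$ and every square-integrable $h$. It does not increase under linear images or central sections. For $\ell_r$ and Schatten-$r$ balls with $1<r<\infty$, it is bounded in terms of $r$ alone [Pis89, TJ89].

## 2 Algorithmic Building Blocks

In this section $N=2^J$, with $J\ge4$ even, and $\pi_j=2^j/N$. Proofs are in Appendix B.

### 2.1 Trees and Threshold Schedules

A *$\kappa$-tree* is a sequence of successively finer partitions $\mathcal Q_0=\{\mathcal W\},\mathcal Q_1,\dots,\mathcal Q_J$ with $\log|\mathcal Q_j|\le\kappa2^j$. Throughout, $\kappa$ depends only on $k$. Let $\Delta_j(w)$ be the diameter of the cell of $\mathcal Q_j$ that contains $w$.

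Fix $\alpha=\frac1{2k}$ and $\beta=\frac14+\frac1{2k}$, so that $\alpha<1/k<\beta<1/2$. A *schedule* is a positive sequence $C=(C_0,\dots,C_J)$ with $2^\alpha\le C_j/C_{j+1}\le2^\beta$. Define
$$\|C\|=\Big(\sum_j\pi_jC_j^k\Big)^{1/k},\qquad \mathrm{cost}(\mathcal Q,C)=\sup_{w\in\mathcal W}\sum_{j=0}^J\pi_jC_j\Delta_j(w),$$
$$\Gamma_\kappa(\mathcal W)=\sup_C\ \inf_{\kappa\text{-trees }\mathcal Q}\frac{\mathrm{cost}(\mathcal Q,C)}{\|C\|}.$$
Taking $C_j=2^{-\beta j}$ and keeping only the term $j=0$ shows that $\Gamma_\kappa\gtrsim DN^{-s}$.

The *depth* of a magnitude $t$ is $\ell(t)=\#\{0\le j<J:t\le C_j\}$. For a finite measure $\nu$ on $[0,\infty)$, write $\|\nu\|=(\int t^kd\nu)^{1/k}$.

**Lemma 2.1 (Fitting a schedule to a tail).** Every $\nu$ with $\|\nu\|<\infty$ has a schedule $C$ with $\|C\|\lesssim1+\|\nu\|$ and the following property. For every tree, every $w$, and every measure $\nu'\le\nu$ of mass at most one,
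$$\int t\,\Delta_{\ell(t)}(w)\,d\nu'(t)\le DN^{-s}\|\nu\|+2\,\mathrm{cost}(\mathcal Q,C).$$

### 2.2 Private Descent without Splitting the Budget

**Algorithm 1 (Tree-Descent).**

1. Let $\bar A_i$ be the least power of two that is at least $\max\{1,A(z_i)\}$. Let $\hat\nu$ be the empirical law of the $\bar A_i$.
2. For each power of two $t\in[1,N^{1/k}]$, set $\tilde\nu(t)=(\hat\nu(t)+\mathrm{Lap}(4/N))_+$, with independent noise. Set $\tilde\nu=0$ elsewhere.
3. Fit a schedule $C$ to $\tilde\nu$ by Lemma 2.1. Choose a $\kappa$-tree, as a function of $C$ alone, with cost at most $2\Gamma_\kappa\|C\|$.
4. For a leaf $Q_J$ with ancestors $Q_0\supseteq\dots\supseteq Q_J$, set
$$V(Q_J)=\sum_{i=1}^n\ \inf_{w\in Q_{\ell(\bar A_i)}}f(w,z_i).$$
5. For $j=J-1,\dots,0$ and $Q\in\mathcal Q_j$, set
$$\tau_Q=\frac{4C_j\operatorname{diam}Q}{(1-2^{-\alpha})\varepsilon},\qquad V(Q)=-\tau_Q\log\Big(\operatorname*{avg}_{Q'\text{ child of }Q}e^{-V(Q')/\tau_Q}\Big).$$
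A cell of diameter zero has one child and inherits its value.
6. Walk down from the root, moving from $Q$ to a child $Q'$ with probability proportional to $e^{-V(Q')/\tau_Q}$. Output a fixed point $\hat w$ of the leaf reached.

**Proposition 2.2.** Algorithm 1 is $\varepsilon$-DP, and $\mathbb E[\hat F(\hat w)-\min_{\mathcal W}\hat F]\lesssim\Gamma_\kappa(\mathcal W)$.

### 2.3 From Empirical to Population Risk

**Proposition 2.3.** If $w^*$ minimizes $F$ on $\mathcal W$, then
$$\mathbb E\sup_{w\in\mathcal W}\Big[F(w)-F^*-2\big(\hat F(w)-\hat F(w^*)\big)\Big]\lesssim\Gamma_\kappa(\mathcal W)+D\sqrt{\frac{\mathbb EA^2}{n}}.$$

### 2.4 Constructing Good Trees

**Proposition 2.4.** There is $\kappa=\kappa(k)$ for which the following hold.

1. Every domain satisfies $\Gamma_\kappa(\mathcal W)\lesssim\big(\frac1N\sum_{m\le N}e_m(\mathcal W)^p\big)^{1/p}$.
2. If $\mathcal W$ is unconditional, then $\Gamma_\kappa(\mathcal W)\lesssim\mathrm{Ent}(\mathcal W)+\mathrm{Box}_0(\mathcal W)$.
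3. If $\mathcal W$ is the unit ball of a norm and $d\le4N$, then $\Gamma_\kappa(\mathcal W)\lesssim K(\mathcal W)\,\mathrm{Box}(\mathcal W)$.

## 3 Sharp Rates on a Given Domain

**Theorem 3.1 (Main theorem).** Grant Assumption 1.1.

(a) If $\mathcal W$ is unconditional, then
$$R(\mathcal W)\asymp \frac D{\sqrt n}+\mathrm{Ent}(\mathcal W)+\mathrm{Box}_0(\mathcal W).$$

(b) If $\mathcal W$ is the unit ball of a norm and $N\ge d$, then
$$\frac D{\sqrt n}+\mathrm{Box}(\mathcal W)\lesssim R(\mathcal W)\lesssim\frac D{\sqrt n}+K(\mathcal W)\,\mathrm{Box}(\mathcal W).$$

(c) Every domain satisfies $R(\mathcal W)\lesssim D/\sqrt n+(\log 2N)^s\,\mathrm{Ent}(\mathcal W)$.

*Proof.* The lower bounds are Theorem 4.1. If $N<16$, any fixed output has risk at most $D$, and both $\mathrm{Ent}$ and $\mathrm{Box}$ are at least $DN^{-s}/2$.

Otherwise, decrease $\varepsilon$ by a factor less than four so that $N$ becomes a power of four. This increases $\mathrm{Ent}$, $\mathrm{Box}$ and $\mathrm{Box}_0$ by at most a factor of four, and in (b) it leaves $d\le4N$. Propositions 2.2 and 2.3 give $R\lesssim D/\sqrt n+\Gamma_\kappa$. Now apply Proposition 2.4. For (c), use $e_m^p/N\le\mathrm{Ent}^p/m$. ∎

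As in (2), the non-private term of these upper bounds involves only the second moment of $A$.

### 3.1 Examples

**Corollary 3.2.** The rates in Table 1 hold, with $a_m=0$ for $m>d$.

On the $\ell_1$ ball, the risk thus tends to zero as soon as $N/\log(2d)\to\infty$. Moreover, for $N\le d$ its order is the same for every $k>2$, so higher moments do not help.

**Corollary 3.3 (Entropy numbers do not determine the rate).** Let $d=N\ge4$. Let $\mathcal W_1$ be the ellipsoid with semi-axes $(m+\sqrt N)^{-s}$, and let $\mathcal W_2$ be the box with half-sides $(m+\sqrt N)^{-s-1/2}$. Both have $e_m\asymp(m+\sqrt N)^{-s}$ for $m\le N$, and both have $\mathrm{Ent}\asymp N^{-s}$. However,
$$R(\mathcal W_1)\asymp N^{-s}(\log N)^{1/2-1/k},\qquad R(\mathcal W_2)\asymp N^{-s}(\log N)^{1-1/k}.$$

In particular, the logarithm in Theorem 3.1(c) cannot be improved. Both corollaries are proved in Appendix C.

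## 4 Lower Bounds

**Theorem 4.1 (Multiscale lower bound).** Every compact convex $\mathcal W$ satisfies
$$R(\mathcal W)\gtrsim \frac D{\sqrt n}+\mathrm{Ent}(\mathcal W)+\mathrm{Box}(\mathcal W).$$

For uniformly Lipschitz losses there is a further obstruction.

**Theorem 4.2 (Failure at $k=\infty$).** Let $\mathcal W=\{w\in\mathbb R^d:\sum_mm^2w_m^2\le1\}$, $N\ge10^{6d}$ and $n\ge N^2$. There is a family of $1$-Lipschitz linear losses on which every $\varepsilon$-DP algorithm has worst-case expected excess risk at least $(\log d)/(128N)$. The right side of (4), with $s=p=1$, is only $O(\sqrt{\log 2d}/N)$.

These losses satisfy (1) for every $k$, so the constant in Theorem 3.1(a) must diverge as $k\to\infty$. Both theorems are proved in Appendix D.

## 5 Conclusion

For $2<k<\infty$, packings and inscribed boxes determine how far (2) can be improved on every unconditional domain. When $N\ge d$, boxes do the same on every symmetric domain with bounded $K$-convexity constant. We leave three questions open.

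1. Is $R(\mathcal W)\asymp D/\sqrt n+\Gamma_\kappa(\mathcal W)$ for every convex body? In that generality our bounds can differ by a factor $(\log N)^s$.
2. What is the sharp formula at $k=2$, where our averaging argument gains nothing?
3. Can these rates be attained in polynomial time? Algorithm 1 enumerates an exponentially large tree.

# Appendix

## A Additional Discussion of Related Work

**Private convex optimization.** The closest work is [Low26], which builds on [ALT24]. Its rates, like the Lipschitz rates of [BST14], are optimal in the worst case over domains. Under approximate DP, [TTZ14] give domain-dependent upper bounds in terms of Gaussian width, and [AFKT21] treat $\ell_1$ geometry. For linear queries under pure DP, [HT10, BDKT12] characterize the error geometrically up to polylogarithmic factors.

**Lower bounds.** Packing arguments appear in [HT10], and the use of rare, large records comes from [BD14]. The idea that a hardest inscribed rectangle governs a minimax risk is due to [DLM90], for Gaussian estimation on quadratically convex sets. Theorem 4.2 combines ideas from score attacks [CWZ23] with averaging over a large background dataset, as in [BDKT12].

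**Upper bound ingredients.** Each step of Algorithm 1 is an exponential mechanism [MT07], and its soft-minimum recursion resembles the multilevel Gibbs distributions of [AA20]. Per-record privacy accounting is studied in [FZ21]. The use of nonnegative Bregman divergences for generalization is due to [CLY23], and we add chaining and heavy tails. Our trees are Talagrand's admissible sequences [Tal14]. Combining trace duality with $K$-convexity is classical [Pis89].

**Summary of positioning.** To our knowledge, Theorem 3.1 is the first constant-factor characterization of private heavy-tailed SCO over a general class of domains. Its new ingredients are the multiscale lower bound, the tail-dependent depths that avoid composition, and the comparison of trees with boxes.

## B Deferred Proofs for Section 2

### B.1 Proof of Lemma 2.1

Let $u_j=\min\{u\ge0:\nu((u,\infty))\le\pi_j\}$. If $u<u_j$, then $\pi_j<\nu((u,\infty))$. Summing a geometric series gives
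$$\sum_j\pi_ju_j^k=\int_0^\infty ku^{k-1}\sum_{j:\,u<u_j}\pi_j\,du\le2\|\nu\|^k.$$
Put $\phi(i)=\min\{2^{-\alpha i},2^{-\beta i}\}$ for $i\in\mathbb Z$, and
$$C_j=\max_{0\le i\le J}\ \max\{1,u_i\}\,\phi(j-i).$$
This is a schedule, and $C_j\ge u_j$. Since $\alpha k<1<\beta k$, the series $\sum_{i\in\mathbb Z}2^i\phi(i)^k$ converges. Therefore $\|C\|^k\lesssim\sum_i\pi_i(1+u_i^k)\lesssim1+\|\nu\|^k$.

Magnitudes of depth zero exceed $C_0$, so they have mass at most $1/N$. By Hölder's inequality they contribute at most $DN^{-s}\|\nu\|$.

Magnitudes of depth $j\ge1$ are at most $C_{j-1}\le2C_j$. Their $\nu'$-mass is at most $\pi_j$: for $j<J$ they exceed $C_j$, and $\pi_J=1$. Summing over $j$ proves the claim. ∎

### B.2 Proof of Proposition 2.2

**Privacy.** The histogram has $\ell_1$-sensitivity $2/n$, so step 2 is $\varepsilon/2$-DP. Fix its output, and hence the schedule and the tree. Let $V^-$ denote the values computed without record $i$, and put $\ell=\ell(\bar A_i)$.

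At a leaf, $V-V^-=\inf_{Q_\ell}f(\cdot,z_i)$. The soft minimum in step 5 is monotone and commutes with adding a constant. So at any cell, $V-V^-$ lies between its extreme values over the leaves below that cell.

Consider the move out of a cell $Q\in\mathcal Q_j$.

- If $j\ge\ell$, then $V-V^-$ is constant below $Q$, and the move is unaffected.
- If $j<\ell$, then $V-V^-$ varies by at most $\bar A_i\operatorname{diam}Q$ below $Q$. Each transition probability changes by a factor of at most $\exp(\bar A_i\operatorname{diam}Q/\tau_Q)$.

For $j<\ell$ we have $\bar A_i\le C_{\ell-1}\le 2^{-\alpha(\ell-1-j)}C_j$. The log-probability of any path therefore changes by at most
$$\frac{(1-2^{-\alpha})\varepsilon}4\sum_{j<\ell}\frac{\bar A_i}{C_j}\le\frac\varepsilon4.$$
Replacing a record costs at most twice this. Composition with step 2 gives $\varepsilon$-DP.

**Utility.** Condition on $Z$ and $\tilde\nu$. If $\mu$ is the law of the child chosen at $Q$, then
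$$\mathbb E_\mu V(Q')=V(Q)-\tau_Q\,\mathrm{KL}(\mu\,\|\,\mathrm{uniform})\le V(Q).$$
Also, every child $Q'$ of $Q\in\mathcal Q_j$ satisfies $V(Q)\le V(Q')+\tau_Q\kappa2^{j+1}$. Apply the first inequality along the random walk, and the second along the path of an empirical minimizer. This gives
$$\tfrac1n\mathbb E\,V(\text{leaf})\le\tfrac1nV(\mathcal W)\le\min\hat F+O(\mathrm{cost}(\mathcal Q,C)).$$
By Lipschitz continuity,
$$\hat F(\hat w)\le\tfrac1nV(\text{leaf})+\int t\,\Delta_{\ell(t)}(\hat w)\,d\hat\nu.$$
Split $\hat\nu=\min\{\hat\nu,\tilde\nu\}+(\hat\nu-\tilde\nu)_+$. By Lemma 2.1, the integral is at most
$$DN^{-s}\|\tilde\nu\|+2\,\mathrm{cost}(\mathcal Q,C)+D\int t\,d(\hat\nu-\tilde\nu)_+.$$

It remains to take expectations. We have $\mathbb E\bar A_i^k\le1+2^k$. With sums running over the histogram bins,
$$\mathbb E\|\tilde\nu\|^k\le\mathbb E\bar A_1^k+\frac4N\sum_tt^k\lesssim1,$$
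$$\mathbb E\int t\,d(\hat\nu-\tilde\nu)_+\le\frac4N\sum_tt+\mathbb E\big[\bar A_1\mathbf 1\{\bar A_1>N^{1/k}\}\big]\lesssim N^{-s}.$$
Finally, $\mathrm{cost}(\mathcal Q,C)\lesssim\Gamma_\kappa(1+\|\tilde\nu\|)$ and $DN^{-s}\lesssim\Gamma_\kappa$. ∎

### B.3 Proof of Proposition 2.3

Extend each loss to the convex $A(z)$-Lipschitz function $w\mapsto\inf_{y\in\mathcal W}[f(y,z)+A(z)\|w-y\|]$ on $\mathbb R^d$. For finite, integrable convex losses on $\mathbb R^d$, every subgradient of the expected loss is the expectation of a measurable selection of subgradients [Ber73]. By optimality of $w^*$, there is thus a selection $g(z)\in\partial f(w^*,z)$ whose mean $\bar g$ satisfies $\langle\bar g,w-w^*\rangle\ge0$ on $\mathcal W$. Note that $\|g(z)\|\le A(z)$. Define
$$b(w,z)=f(w,z)-f(w^*,z)-\langle g(z),w-w^*\rangle.$$
This function is nonnegative, $2A(z)$-Lipschitz, and zero at $w^*$. Write $b_Q(z)=\inf_{w\in Q}b(w,z)$, so that $b_{\mathcal W}=0$.

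Fit a schedule $C$ to the law of $A$, and take a tree of cost $O(\Gamma_\kappa)$. For $Q\in\mathcal Q_j$ with child $Q'$, put
$$X_{Q'}(z)=\big(b_{Q'}(z)-b_Q(z)\big)\mathbf 1\{A(z)\le C_j\}\in[0,U_Q],\qquad U_Q=2C_j\operatorname{diam}Q.$$
Along the path of $w$ these increments telescope, so
$$b(w,z)-2A(z)\Delta_{\ell(A(z))}(w)\le\sum_{Q'\ni w}X_{Q'}(z)\le b(w,z). \tag{5}$$

If $0\le X\le U$, then $\mathbb Ee^{-X/U}\le1-(1-e^{-1})\mathbb EX/U\le e^{-\mathbb EX/(2U)}$. Let $\hat{\mathbb E}$ denote the empirical mean, and set
$$Y_{Q'}=\frac{n(\mathbb EX_{Q'}-2\hat{\mathbb E}X_{Q'})}{2U_Q},$$
with $Y_{Q'}=0$ if $U_Q=0$. Then $\mathbb Ee^{Y_{Q'}}\le1$.

Let $Y=\max_{j<J}\max_{Q'\in\mathcal Q_{j+1}}2^{-j}(Y_{Q'})_+$. A union bound gives $\Pr(Y>2\kappa+t)\le\sum_je^{-t2^j}\le2e^{-t}$ for $t\ge1$. Hence $\mathbb EY\lesssim1$.

Since $N\le n$, the increment out of level $j$ on the path of $w$ satisfies $\mathbb EX-2\hat{\mathbb E}X\le4Y\pi_jC_j\Delta_j(w)$. Combining this with (5) and Lemma 2.1 gives, for all $w$ simultaneously,
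$$\mathbb Eb(w,z)\le2\hat{\mathbb E}b(w,z)+O((1+Y)\Gamma_\kappa).$$
Because $\langle\bar g,w-w^*\rangle\ge0$, we have $F(w)-F^*\le\mathbb Eb(w,z)+2\langle\bar g,w-w^*\rangle$. Therefore
$$F(w)-F^*\le2\big(\hat F(w)-\hat F(w^*)\big)+2D\|\bar g-\hat{\mathbb E}g\|+O((1+Y)\Gamma_\kappa).$$
The claim follows from $\mathbb E\|\bar g-\hat{\mathbb E}g\|^2\le\mathbb EA^2/n$. ∎

### B.4 Proof of Proposition 2.4

To build a tree, it suffices to give a partition into $e^{O(2^j)}$ sets for each $1\le j\le J$. Successive common refinements then form a tree with no larger diameters.

**Proof of part 1.** Use a cover of radius $e_{2^j}$ at level $j$. Then $\Delta_j\le2e_{2^j}$, including at $j=0$. By Hölder's inequality, the cost is at most $2\|C\|(\sum_j\pi_je_{2^j}^p)^{1/p}$. Monotonicity gives $\sum_j2^je_{2^j}^p\le2\sum_{m\le N}e_m^p$. ∎

**Tools for $d\le4N$.** Fix a schedule $C$. Put $\eta=(1/2-\beta)/2>0$ and
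$$\lambda_j=2^{-j/2}\pi_jC_j,\qquad c_m=\lambda_{\min\{J,\lfloor\log_2m\rfloor\}}.$$
Then $2^{2\eta}\le\lambda_{j+1}/\lambda_j\le\sqrt2$, so $(c_m)$ is nondecreasing. For nonincreasing $x\ge0$, Hölder's inequality gives
$$\sum_{m\le d}c_mx_m\le4\sum_j\pi_jC_j2^{j/2}x_{2^j}\lesssim\|C\|\,|x|_N. \tag{6}$$
For nondecreasing $y$, we also have
$$\sum_{i\le m}y_i\ge\sum_{i\le m}c_i\quad\Longrightarrow\quad y_m\ge\tfrac12c_{\lceil m/2\rceil}\ge\tfrac13c_m. \tag{7}$$
Finally, let $\omega(u)=\min\{u,u^\eta\}$ and $\rho_j(v)=\sum_m\omega(m/2^j)|v_m|$.

**Lemma B.1.** The set $\{v:\rho_j(v)\le\rho\}$ can be partitioned into $e^{O(2^j)}$ sets of diameter at most $3\cdot2^{-j/2}\rho$.

*Proof.* Assume $\rho>0$. Round each coordinate toward zero to a multiple $\delta i_m$ of $\delta=2^{-j}\rho$. The squared error is at most
$$2^j\delta^2+\delta\sum_{m>2^j}|v_m|\le2\cdot2^{-j}\rho^2,$$
which gives the diameter bound. The integer vector $(i_m)$ satisfies $\sum_m\omega(m/2^j)|i_m|\le2^j$. The number of such vectors is at most
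$$e^{2^j}\prod_m\sum_{i\in\mathbb Z}e^{-\omega(m/2^j)|i|}\le\exp\Big(2^j+2^j\int_0^\infty\log\coth\frac{\omega(u)}2\,du\Big),$$
because the integrand is decreasing. The integral is finite. ∎

**Proof of part 2 when $d\le N$.** We show that $\Gamma_\kappa\lesssim\mathrm{Box}_0$. Put $\Lambda=\|C\|\,\mathrm{Box}_0$, and let $\Pi$ be the convex hull of the permutations of $(c_1,\dots,c_d)$. By (6), every nonnegative $x\in\mathcal W$ has $\min_{y\in\Pi}\langle y,x\rangle\lesssim\Lambda$. The minimax theorem gives a single $y\in\Pi$ with $\sum_my_m|w_m|\lesssim\Lambda$ for all $w\in\mathcal W$.

Relabel the coordinates so that $y$ is nondecreasing. Any $m$ coordinates of a point of $\Pi$ sum to at least $\sum_{i\le m}c_i$. So (7) gives $\sum_mc_m|w_m|\lesssim\Lambda$ on $\mathcal W$.

The terms $\lambda_j\omega(m/2^j)$ decay geometrically on both sides of $j=\lfloor\log_2m\rfloor$, so their sum over $j$ is $O(c_m)$. Hence
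$$\sum_j\lambda_j\rho_j(w)\lesssim\Lambda\qquad\text{for all }w\in\mathcal W.$$

Let $\bar\rho_j=\max_{\mathcal W}\rho_j$, so that $\lambda_j\bar\rho_j\lesssim\Lambda$. At level $j\ge1$, first classify $w$ by the least $\rho\in\{2^{-i}\bar\rho_j:0\le i\le j\}$ with $\rho\ge\rho_j(w)$. Then subdivide each class by Lemma B.1. This uses $e^{O(2^j)}$ sets and gives
$$\pi_jC_j\Delta_j(w)\le3\lambda_j\big(2\rho_j(w)+2^{-j}\bar\rho_j\big).$$
The same bound holds at $j=0$, since $D\le2\bar\rho_0$. Summing over $j$ gives cost $O(\Lambda)$. ∎

**Proof of part 2 when $d>N$.** We remove at most $N$ coordinates so that what remains has small entropy numbers. Now put $\Lambda=\mathrm{Ent}+\mathrm{Box}_0$. We use repeatedly that shrinking the coordinates of a point of $\mathcal W$ keeps it in $\mathcal W$.

For $t\in\{4,8,\dots,\sqrt N\}$, let $m=N/t^2$ and $M=N/t$. The definitions give
$$e_M(\mathcal W)\le t^s\,\mathrm{Ent},\qquad \sqrt i\,w^\downarrow_i\le2(N/i)^s\,\mathrm{Box}_0\quad(w\in\mathcal W,\ i\le N). \tag{8}$$

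*Step 1: Large entries.* Put $h=3t^{s+1/2}\mathrm{Box}_0/\sqrt m$. Take a maximal family of disjoint $m$-element sets $S$ with $h\mathbf 1_S\in\mathcal W$. It has fewer than $t$ members, because the average of $t$ such vectors would violate (8) at $i=M$. Its union $I_t$ therefore has size at most $M$. By maximality, every $w\in\mathcal W$ that vanishes on $I_t$ satisfies
$$\sqrt m\,w^\downarrow_m\le3t^{s+1/2}\Lambda.$$

*Step 2: Sparse vectors.* Let $\rho=6\sqrt t\,e_M(\mathcal W)\le6t^{s+1/2}\Lambda$. We claim that for some $I'_t$ of size at most $M$, the $m$-sparse vectors of $\mathcal W$ that vanish on $I_t'$ are covered by at most $(16et)^m$ balls of radius $\rho$.

Suppose not. Then every $I$ with $|I|\le M$ has a finite set $T_I$ of more than $(16et)^m$ such vectors, at pairwise distances greater than $\rho$. Draw $y_1,\dots,y_t$ in order, each uniformly from $T_I$, where $I$ is the union of the earlier supports. The sum $Y=\sum_iy_i$ is $M$-sparse, and $Y/t\in\mathcal W$.

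In an optimal cover of $\mathcal W$ by $2^{M-1}$ balls, some ball contains $Y/t$ with probability at least $2^{1-M}$. Taking $u/t$ to be a possible value of $Y/t$ in that ball, we get a fixed $M$-sparse vector $u$ with
$$\Pr\big(\|Y-u\|\le2te_M\big)\ge2^{1-M}.$$
On this event, disjointness of the supports gives $\sum_i\|y_i-u|_{\operatorname{supp}y_i}\|^2\le4t^2e_M^2$. So at least $t/2$ of the $y_i$ lie within $\sqrt{8t}\,e_M\le\rho/2$ of a restriction of $u$ to at most $m$ coordinates.

There are at most $(eM/m)^m=(et)^m$ such restrictions, and each is that close to at most one point of $T_I$. Given the past, each $y_i$ thus has this property with probability at most $16^{-m}$. The event therefore has probability at most $2^t16^{-mt/2}\le2^{-M}$, a contradiction.

*Step 3: Small entries.* Let $x$ be obtained from $w\in\mathcal W$ by zeroing its $N$ largest entries in absolute value. By (8), $\|x\|_\infty\le2\,\mathrm{Box}_0/\sqrt N$. Let $\sigma x\in\mathcal W$ be $x$ with independent random signs. For any fixed $u$,
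$$\|\sigma x-u\|^2\ge\sum_ix_i^2\,\mathbf 1\{\sigma_ix_iu_i\le0\}.$$
For $x\ne0$, Hoeffding's inequality gives
$$\Pr\big(\|\sigma x-u\|\le\|x\|/2\big)\le\exp\big(-\|x\|^2/(8\|x\|_\infty^2)\big).$$
If $\|x\|^2\ge32\,\mathrm{Box}_0^2$, this is at most $e^{-N}$, which forces $\|x\|\le2e_N(\mathcal W)\le2\,\mathrm{Ent}$. In either case $\|x\|\lesssim\Lambda$.

*Step 4: Conclusion.* Let $I=\bigcup_t(I_t\cup I'_t)$, so that $|I|\le2N\sum_t1/t\le N$. Let $\mathcal W'$ and $\mathcal W''$ consist of the points of $\mathcal W$ supported on $I$ and off $I$, respectively.

Take $w\in\mathcal W''$. By Step 1, its entries with ranks in $(N/t^2,16N/t^2]$ have norm $O(t^{s+1/2}\Lambda)$. Sum this over the scales up to $t$, and add Step 3. It follows that $w$ is within $O(t^{s+1/2}\Lambda)$ of an $m$-sparse point of $\mathcal W''$. Step 2 now gives
$$e_i(\mathcal W'')\lesssim t^{s+1/2}\Lambda\qquad\text{for }i\ge1+Nt^{-2}\log_2(16et).$$
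At $t=\sqrt N$, Step 1 also bounds the largest entry, so the estimate holds for all $i\ge1$.

For each $i\le N$, use the smallest applicable $t$. A given $t$ is used for $O(Nt^{-2}\log t)$ indices. Since $p<2$,
$$\frac1N\sum_{i\le N}e_i(\mathcal W'')^p\lesssim\Lambda^p\sum_{t=4,8,\dots}t^{p/2-1}\log t\lesssim\Lambda^p.$$
Part 1 gives $\Gamma_\kappa(\mathcal W'')\lesssim\Lambda$, and the case $d\le N$ gives $\Gamma_\kappa(\mathcal W')\lesssim\Lambda$. Partition $\mathcal W$ according to the cells of its two projections. This doubles $\kappa$ and at most adds the two costs. ∎

**Proof of part 3.** Put $K=K(\mathcal W)$ and $\Lambda=K\|C\|\,\mathrm{Box}$. Let $\mathcal M$ be the convex hull of the symmetric matrices with eigenvalues $c_1,\dots,c_d$. For $\xi\sim\mathcal N(0,I_d)$, define the bounded convex set
$$\mathcal B=\{\mathbb E[h(\xi)\xi^\top]:\ h:\mathbb R^d\to\mathcal W\text{ measurable}\}.$$
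For $H\in\mathcal M$, we have $\mathbb E\sup_{w\in\mathcal W}\langle\xi,Hw\rangle=\sup_{B\in\mathcal B}\operatorname{tr}(HB)$.

Fix $B\in\mathcal B$, with singular value decomposition $B=\sum_mx_mu_mv_m^\top$ and $x$ nonincreasing. Jensen's inequality and $K$-convexity give
$$\mathbb E_\sigma\Big\|\sum_m\sigma_mx_mu_m\Big\|_{\mathcal W}\le\sqrt{\pi/2}\ \mathbb E\|B\xi\|_{\mathcal W}\le\sqrt{\pi/2}\,K.$$
By Markov's inequality, the box with half-sides $x/(3K)$ fits in $\mathcal W$. For $H=\sum_mc_mv_mv_m^\top$, inequality (6) then gives $\operatorname{tr}(HB)\le\sum_mc_mx_m\lesssim\Lambda$. The minimax theorem yields a single $H\in\mathcal M$ with
$$\mathbb E\sup_{w\in\mathcal W}\langle\xi,Hw\rangle\lesssim\Lambda.$$
The sum of the $m$ smallest eigenvalues is a concave function of a symmetric matrix. By (7), the $m$-th smallest eigenvalue of $H$ is therefore at least $c_m/3$. We work in this ordered eigenbasis.

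The majorizing measure theorem [Tal14] states that every bounded $T\subset\mathbb R^d$ has nested partitions $\mathcal P_j$, with $\mathcal P_0=\{T\}$ and $|\mathcal P_j|\le2^{2^j}$, such that
$$\sup_{y\in T}\sum_j2^{j/2}\operatorname{diam}\mathcal P_j(y)\lesssim\mathbb E\sup_{y\in T}\langle\xi,y\rangle.$$
Apply it to $T=H\mathcal W$, and pull the partitions back to $\mathcal W$.

Consider a level-$j$ cell whose image has diameter $\rho$. Any difference $v$ of two of its points satisfies $\sum_mc_m^2v_m^2\le9\rho^2$.

- The coordinates $m\ge2^j$ have $c_m\ge\lambda_j$, so together they have norm at most $3\rho/\lambda_j$.
- The coordinates $m<2^j$ have $c_m\ge\lambda_j\omega(m/2^j)/2$. By Cauchy–Schwarz, they contribute at most $6\cdot2^{j/2}\rho/\lambda_j$ to $\rho_j(v)$.

Lemma B.1, applied to the second group, cuts the cell into $e^{O(2^j)}$ sets of diameter $O(\rho/\lambda_j)$. At $j=0$ no cutting is needed. Thus $\pi_jC_j\Delta_j(w)\lesssim2^{j/2}\operatorname{diam}\mathcal P_j(Hw)$, and the cost is $O(\Lambda)$. ∎

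## C Deferred Proofs for Section 3

We use Carl's inequality [Car81]. If $\mathcal W$ is symmetric and, for each $m$, lies within distance $\delta_m$ of a subspace of dimension less than $m$, then
$$\max_{m\le N}m^se_m(\mathcal W)\lesssim\max_{m\le N}m^s\delta_m.$$

**Proof of Corollary 3.2.** *Ellipsoids.* Note that $1/p=1/2+1/q$, and put $S=(\sum_{m\le N}(\sqrt m\,a_m)^q)^{1/q}$. If $w\in\mathcal W$, then $w^\downarrow\in\mathcal W$ by rearrangement. Hölder's inequality gives $\mathrm{Box}_0\le N^{-s}S$.

For the converse, take $\theta_j\ge0$, indexed by $2^j\le\min\{N,d\}$, with $\sum_j\theta_j^2=1$. Let
$$x_m=\max_{j:\,2^j\ge m}\theta_j2^{-j/2}a_{2^j},$$
where an empty maximum is zero. This vector is nonincreasing, and $\sum_mx_m^2/a_m^2\le1$. Moreover $N|x|_N^p\gtrsim\sum_j2^j(\theta_ja_{2^j})^p$. Optimizing over $\theta$ gives
$$N^s\,\mathrm{Box}_0\gtrsim\Big(\sum_j(2^{js}a_{2^j})^q\Big)^{1/q}\gtrsim S.$$
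Finally, $m^sa_m\lesssim S$ for $m\le N$. Carl's inequality with $\delta_m=a_m$ gives $\mathrm{Ent}\lesssim N^{-s}S$. The ball is a special case.

*The $\ell_1$ ball.* Here $w^\downarrow_m\le1/m$, so $\mathrm{Box}_0\lesssim N^{-s}\min\{N,d\}^{s-1/2}$. By [Sch84],
$$e_m\asymp\min\{1,\sqrt{\log(2d/m)/m}\}\ \ (m\le d),\qquad e_m\asymp2^{-m/d}d^{-1/2}\ \ (m\ge d).$$
Since $s>1/2$, the maximum defining $\mathrm{Ent}$ is attained up to constants at $m=\lfloor\min\{N,d\}\rfloor$. This gives the stated values, and they dominate $\mathrm{Box}_0$. ∎

**Proof of Corollary 3.3.** Both bodies have $D\asymp N^{-s/2}$, so $D/\sqrt n\lesssim N^{-s}$. Both lie within $O(m^{-s})$ of the span of the first $m-1$ coordinates. Carl's inequality gives $e_m\lesssim\min\{D,m^{-s}\}$.

For $m\ge\sqrt N$, the projection of either body onto the first $m$ coordinates has at least the volume of a ball of radius $\Omega(m^{-s})$. Hence $e_m\gtrsim m^{-s}$. Monotonicity handles smaller $m$.

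It remains to evaluate $S$ for the ellipsoid and $|x|_N$ for the box. For $r\in\{p,q\}$,
$$\sum_{m\le N}m^{r/2}(m+\sqrt N)^{-1-r/2}\asymp\log N.$$
The rates are therefore $N^{-s}(\log N)^{1/q}$ and $N^{-s}(\log N)^{1/p}$. ∎

## D Deferred Proofs for Section 4

We use the following form of group privacy, essentially from [KV18].

**Lemma D.1.** Let $\hat w$ be the output of an $\varepsilon$-DP algorithm, with $\varepsilon\le1$. For every bounded measurable $h\ge0$,
$$\mathbb E_{P^n}h(\hat w)\le e^{2N\,\mathrm{TV}(P,P')}\,\mathbb E_{(P')^n}h(\hat w).$$

*Proof.* Change the law of one record at a time. Let $H(z)$ be the expectation of $h(\hat w)$ given that this record equals $z$. Privacy gives $\sup H\le e^\varepsilon\inf H$. Hence
$$\mathbb E_PH-\mathbb E_{P'}H\le\mathrm{TV}(P,P')(e^\varepsilon-1)\inf H\le2\varepsilon\,\mathrm{TV}(P,P')\,\mathbb E_{P'}H.$$
Multiplying the $n$ resulting factors proves the claim. ∎

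### D.1 Proof of Theorem 4.1

**The non-private term.** Let $u$ be the unit direction of a diameter. Use the losses $\pm\langle u,w\rangle$, with probabilities $(1\pm\rho)/2$ under $P_+$ and the reverse under $P_-$, where $\rho=1/(4\sqrt n)$. At every $w$, the two excess risks sum to $\rho D$. Also $\mathrm{KL}(P_+^n\|P_-^n)\le4n\rho^2=1/4$, so $\mathrm{TV}(P_+^n,P_-^n)\le1/2$. One of the two expected excess risks is therefore at least $\rho D/4$.

**The entropy term.** Fix $m\le N$ and $0<r<e_m$. There are $2^{m-1}+1$ points $\theta\in\mathcal W$ at pairwise distances greater than $r$. Put $\gamma=m/(8N)$. Under $P_\theta$, the loss is $\gamma^{-1/k}\|w-\theta\|$ with probability $\gamma$, and zero otherwise. Then (1) holds, and $F(w)=\gamma^s\|w-\theta\|$.

When all losses are zero, some $\theta$ has $\Pr(\|\hat w-\theta\|\le r/2)\le1/(2^{m-1}+1)$. By Lemma D.1, this probability under $P_\theta$ is at most $e^{m/4}/(2^{m-1}+1)\le2/3$. The expected excess risk is therefore at least $\gamma^sr/6$.

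**The box term.** Take a box that fits in $\mathcal W$, and use coordinates given by its center and basis. Let $j$ range over the integers with $64\le2^j\le\min\{N,d\}$. Put
$$I_j=\{2^{j-1}+1,\dots,2^j\},\qquad d_j=2^{j-1},\qquad \gamma_j=\frac{d_j}{32N}.$$
Note that $\sum_j\gamma_j\le1$. For a sign vector $\sigma$, define the convex $1$-Lipschitz functions
$$h_j(w)=d_j^{-1/2}\sum_{m\in I_j}|w_m-\sigma_mx_m|.$$
Fix $g_j\ge0$ with $\sum_jg_j^k\le1$. Under $P_\sigma$, the loss is $g_j\gamma_j^{-1/k}h_j$ with probability $\gamma_j$, for each $j$, and zero otherwise. A record consists of its loss function and nothing else. Then (1) holds, and
$$F=\sum_jg_j\gamma_j^sh_j.$$
Draw $\sigma$ uniformly, and let $\mathcal G$ be the event that its vertex lies in $\mathcal W$. Then $\Pr(\mathcal G)>1/2$, and $F^*=0$ on $\mathcal G$.

Let $\mathcal E_j$ be the event that $\sigma_m\hat w_m>0$ for at least three quarters of the $m\in I_j$. Suppose we replace the records of type $j$ by the zero loss. The output then becomes independent of $(\sigma_m)_{m\in I_j}$, and Hoeffding's inequality bounds the probability of $\mathcal E_j$ by $e^{-d_j/8}$. The replacement moves $P_\sigma$ by at most $\gamma_j$ in total variation. Applying Lemma D.1 for each $\sigma$, the original experiment satisfies
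$$\Pr(\mathcal E_j)\le e^{2N\gamma_j-d_j/8}=e^{-d_j/16}\le e^{-2}.$$
Hence $\Pr(\mathcal E_j\mid\mathcal G)\le1/2$.

Outside $\mathcal E_j$, we have $h_j(\hat w)\ge\frac14\sqrt{d_j}\,x_{2^j}$. Summing over the blocks,
$$\mathbb E[F(\hat w)-F^*\mid\mathcal G]\ge\frac18\sum_jg_j\gamma_j^s\sqrt{d_j}\,x_{2^j}.$$
Choose $g$ to attain equality in Hölder's inequality for the conjugate exponents $k$ and $p$. This gives
$$R(\mathcal W)^p\gtrsim\frac1N\sum_j2^j\big(2^{j/2}x_{2^j}\big)^p\gtrsim\frac1N\sum_{64\le m\le N}(\sqrt m\,x_m)^p.$$

More than half of the vertices lie in $\mathcal W$, so two opposite ones do, and $2x_1\le D$. The terms with $m<64$ therefore contribute $O(D^p/N)$. This is $O(\mathrm{Ent}^p)$, since $e_1\ge D/2$. Together with the entropy bound, we obtain $R(\mathcal W)\gtrsim|x|_N$. ∎

### D.2 Proof of Theorem 4.2

Let $L=\operatorname{diag}(1,1/2,\dots,1/d)$, so that $\mathcal W$ is the image of the unit ball under $L$. Put $T=\operatorname{tr}L$, so that $\max\{1,\log d\}\le T\le d$.

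With $s=p=1$, Carl's inequality gives $\mathrm{Ent}\lesssim1/N$, and Cauchy–Schwarz gives $\mathrm{Box}_0\le\sqrt T/N$. Also $D/\sqrt n\le2/N$. This proves the second claim.

**Step 1: The instances.** Let the columns $v_1,\dots,v_M$ of a matrix $V$ form a $1/2$-net of the unit sphere that contains the standard basis, with $M\le6^d$. Then $VV^\top\succeq I$, and $\|y\|\le2\|V^\top y\|_\infty$ for all $y$.

For $t\in\mathbb R^M$, let $\bar t$ be $t$ with each coordinate clipped to $[-1/M,1/M]$. Under $P_t$, the record $(i,\pm)$ has probability $(1/M\pm\bar t_i)/2$ and loss $\mp\langle v_i,w\rangle$. Thus
$$F_t(w)=-\langle V\bar t,w\rangle,\qquad \mathrm{TV}(P_t,P_{t'})\le\tfrac12\|t-t'\|_1.$$
Draw $t\sim\mathcal N(0,\Sigma)$, where
$$\Sigma^{-1}=\sigma^{-2}V^\top LV+NI,\qquad \sigma=\frac{\sqrt T}{16N},$$
and put $\mu=Vt$. Note that $\Sigma\preceq I/N$.

**Step 2: What a private algorithm can gain.** For measurable $0\le h\le1$, let $H(t)=\mathbb E_{P_t^n}h(\hat w)$. By Lemma D.1, $H$ is Lipschitz and $|\partial_iH|\le NH$ almost everywhere. Gaussian integration by parts gives
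$$\big|\mathbb E[(\Sigma^{-1}t)_i\,h(\hat w)]\big|=|\mathbb E\,\partial_iH(t)|\le N\,\mathbb Eh(\hat w).$$
Since $h$ is arbitrary, $\|\mathbb E[\Sigma^{-1}t\mid\hat w]\|_\infty\le N$ almost surely.

Let $\bar\mu=\mathbb E[\mu\mid\hat w]$. We have $\mathbb E\|t\|_\infty\le\sqrt{M/N}\le1$, so the formula for $\Sigma^{-1}$ yields $\mathbb E\|V^\top L\bar\mu\|_\infty\le2N\sigma^2$. Hence
$$\mathbb E\langle\mu,\hat w\rangle=\mathbb E\langle\bar\mu,\hat w\rangle\le\mathbb E\|L\bar\mu\|\le4N\sigma^2=\frac T{64N}.$$

**Step 3: What the optimum gains.** Since $N\sigma^2\le1/d$, the covariance of $\mu$ is
$$\big(\sigma^{-2}L+N(VV^\top)^{-1}\big)^{-1}\succeq(\sigma^{-2}L+NI)^{-1}\succeq\tfrac12\sigma^2L^{-1}.$$
A centered Gaussian vector $X$ satisfies $\mathbb E\|X\|\ge(\frac2\pi\mathbb E\|X\|^2)^{1/2}$. Therefore
$$\mathbb E\max_{w\in\mathcal W}\langle\mu,w\rangle=\mathbb E\|L\mu\|\ge\sigma\sqrt{T/\pi}\ge\frac T{32N}.$$

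**Step 4: Clipping.** Replacing $\mu$ by $V\bar t$ changes the excess risk by at most $2\|t-\bar t\|_1$. Since $|t_i-\bar t_i|\le M^3t_i^4$, the expected change is at most $6M^4/N^2\le1/(128N)$. The average excess risk is thus at least
$$\frac T{32N}-\frac T{64N}-\frac1{128N}\ge\frac T{128N}\ge\frac{\log d}{128N}.\qquad∎$$
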